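# Sharp Root Activity Bounds for Matrix Polynomials with Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The root radius of a matrix polynomial is the largest modulus of a root of its determinant. Roots of smaller modulus are called inactive. Eaton, Grundel, Gürbüzbalaban and Overton proved that when the root radius of a monic scalar polynomial is minimized under $k$ affine constraints, some minimizer has at most $k-1$ inactive roots. We study how far this bound improves for $\ell\times\ell$ matrix polynomials. The infimum need not be attained, so we admit limits of feasible determinants as optimal polynomials. For complex monic matrix polynomials of degree $d$ and $1\le k\le \ell d$, the sharp bound is $\lfloor (k-1)/\ell\rfloor$. We also find the sharp bound for every larger $k$. When the column degrees may differ, we find the sharp worst-case bound over both the real and the complex numbers.

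**Keywords** matrix polynomials · root radius · eigenvalue optimization · spaces of matrices

**Mathematics Subject Classification** 15A22, 90C26, 93D15

## 1 Introduction

The root radius $\rho(p)$ of a polynomial $p$ is the largest modulus of its roots. A root is *active* if it has this modulus and *inactive* otherwise; roots are always counted with multiplicity. For a discrete-time linear system, the root radius of the characteristic polynomial gives the asymptotic decay rate. With one input, this polynomial depends affinely on the state feedback gain. With $\ell$ inputs, it is the determinant of an $\ell\times\ell$ matrix polynomial that depends affinely on the gain.

Eaton, Grundel, Gürbüzbalaban and Overton [7], following work on a single constraint [2], showed that minimizing $\rho$ over monic scalar polynomials under $k$ affine constraints always has a solution with at most $k-1$ inactive roots. They also gave a real one-parameter family of $2\times2$ matrices for which the corresponding statement about parameters fails. This leaves open what can be guaranteed once the coefficients are matrices.

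Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $1\le\kappa_1\le\dots\le\kappa_\ell$ be integers with sum $n$. Consider the $\ell\times\ell$ matrix polynomials
$$P(z)=\operatorname{diag}(z^{\kappa_1},\dots,z^{\kappa_\ell})+Q(z),\qquad \deg Q_{gh}<\kappa_h, \tag{1}$$
over $\mathbb F$. They form an affine space of dimension $\ell n$, and $\det P$ is monic of degree $n$. If all $\kappa_h=d$, these are the monic matrix polynomials of degree $d$. A *family with $k$ constraints* is a nonempty affine subspace $\mathcal A$ of codimension $k$, where $0\le k\le\ell n$.

The infimum of $\rho(\det P)$ on $\mathcal A$ need not be attained. For example,
$$\det\left(zI-\begin{bmatrix}x+y&1+y\\1-y&-y\end{bmatrix}\right)=z^2-xz-(1+xy)$$
comes arbitrarily close to $z^2$ but never equals it. We therefore let $\mathcal C$ be the closure of $\{\det P:P\in\mathcal A\}$, and call a minimizer of $\rho$ on $\mathcal C$ an *optimal polynomial*. One exists because $\rho$ has compact sublevel sets. For $\ell=1$ the closure adds nothing. Let $\iota(\mathcal A)$ be the least number of inactive roots of an optimal polynomial.

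For $1\le j\le n-1$, we ask how many constraints are needed to force $\iota(\mathcal A)\ge j$. For complex monic matrix polynomials of degree $d$, the exact answer is
$$k_{\rm eq}(j)=1+\sum_{i=n-j+1}^{n}\lceil i/d\rceil \tag{2}$$
(Theorem 4.1). This equals $\ell j+1$ for $j\le d$, so in that range the bound of [7] improves by a factor of $\ell$. If only $n$ and $\ell$ are prescribed and the column degrees are free, the exact answer over either field is
$$k_{\rm all}(j)=j+1+\binom{\ell}{2}-\binom{\min(\ell-1,n-j)}{2} \tag{3}$$
(Theorem 4.3). The case $\ell=1$ recovers the theorem of [7], and the case $\ell=n$ covers all affine matrix families.

Formula (2) comes from a lower bound on the dimension of $\mathcal C$. Its closest antecedents concern constant matrices. They include Gerstenhaber's theorem on nilpotent spaces [8] and its extensions to spaces with many zero eigenvalues [1] or few distinct eigenvalues [12]. Our extremal examples are block triangular, like theirs. We take the use of the Borel fixed point theorem from [6, 12], and a trace orthogonality argument from [10]. The additional step needed for matrix polynomials is a relation between $\dim\mathcal C$ and heavy cycles in a weighted digraph.

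In other related work, Helton, Rosenthal and Wang [9] study generic surjectivity of the characteristic polynomial map. Pataki [13] bounds optimal eigenvalue multiplicities for symmetric matrices, and Debus, Riener and Schabert [5] bound numbers of distinct roots in slices of scalar stable polynomials.

Section 2 explains the factor $\ell$ in a small case. Section 3 contains the lemmas, and Section 4 proves the two thresholds and a consequence for the root abscissa. Section 5 interprets the results for feedback, and Section 6 lists what remains open.

## 2 The Two-by-Two Case

We use the following standard facts about complex affine varieties [11].

- The Euclidean closure of the image of an affine space under a polynomial map is an irreducible variety. Its dimension is the maximal rank of the differential.
- An irreducible variety of positive dimension is connected and unbounded.
- Let $\pi:Y\to\mathbb C^a$ be a polynomial map on an irreducible variety of dimension at least $a$. If $y$ is isolated in its fiber, then $\dim Y=a$, and $\pi$ maps neighborhoods of $y$ onto neighborhoods of $\pi(y)$.

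**Lemma 2.1** *Let $\mathcal C$ be an irreducible variety of dimension $r$ consisting of complex monic polynomials of degree $n$. Some minimizer of $\rho$ on $\mathcal C$ has at least $\min(r+1,n)$ active roots.*

*Proof* The map $\lambda\mapsto\prod_i(z-\lambda_i)$ is finite and surjective, so some irreducible variety $Y\subset\mathbb C^n$ of dimension $r$ maps onto $\mathcal C$. Among the minimizers of $\max_i|\lambda_i|$ on $Y$, choose $\lambda$ with the largest number $a$ of active coordinates. Suppose that $a\le r$ and $a<n$. Then the minimum $\gamma$ is positive. Let $\pi:Y\to\mathbb C^a$ be the projection on the active coordinates.

If $\lambda$ is isolated in its fiber, then for small $\varepsilon>0$ a nearby point of $Y$ projects to $(1-\varepsilon)\pi(\lambda)$. This contradicts minimality. Otherwise $\lambda$ lies in a connected unbounded subset of the fiber. On this subset the largest modulus of the other coordinates takes the value $\gamma$, contradicting the choice of $a$. ∎

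Now let $\mathbb F=\mathbb C$, $\kappa=(d,d)$ and $P=\begin{bmatrix}p_1&u\\v&p_2\end{bmatrix}$. Suppose that $k_0$ constraints involve only $(p_1,p_2)$, and that each of the other $k_1$ is homogeneous and involves only $u$ or only $v$. Assume $k_0+k_1\le2j$, where $1\le j\le d$.

If $k_0\le j$, the products $p_1p_2$ fill a set of dimension at least $2d-j$. Otherwise $k_1\le j-1$, and the products $uv$ fill a set of dimension at least $2d-k_1-1\ge 2d-j$. In both cases Lemma 2.1 gives $\iota(\mathcal A)<j$. The constraints must obstruct both terms of the determinant, which accounts for the factor two.

## 3 Determinants on Affine Sets

### 3.1 The dimension of the set of determinants

In this subsection $\mathbb F=\mathbb C$. Put $m=\dim\mathcal A$ and $r=\dim\mathcal C$. Write
$$P(z)=(I+N(1/z))\operatorname{diag}(z^{\kappa_h}).$$
Here $N(w)$ lies in the space $\mathcal N$ of matrices whose entries in column $h$ belong to $\operatorname{span}(w,\dots,w^{\kappa_h})$. The coefficients of $\det P$ are those of $\psi(N)=\det(I+N)$ in reverse order. We regard $\mathcal A$ as a subset of $\mathcal N$.

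**Lemma 3.1 (Degeneration)** *There is an $m$-dimensional linear subspace $L\subset\mathcal N$ with $\dim\overline{\psi(L)}\le r$ that is invariant under conjugation by all invertible constant upper triangular matrices.*

*Proof* Write $\mathcal A=N_0+L'$ with $L'$ linear. For $\tau\ne0$, the substitution $w\mapsto\tau w$ preserves the dimension of the image under $\psi$. As $\tau\to0$, it sends $N_0$ to $0$, and the images of $L'$ converge in the Grassmannian along a subsequence. The bound $r$ on the rank of the differential passes to the limit.

Hence the set of $m$-dimensional linear subspaces on which the differential of $\psi$ has rank at most $r$ everywhere is nonempty. It is Zariski closed, since in each chart it is defined by the identical vanishing of minors. Upper triangular conjugation preserves $\psi$, and it preserves $\mathcal N$ because the $\kappa_h$ are nondecreasing. Finally, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [3, Theorem 10.4]. ∎

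Fix such an $L$, and let $E_{gh}$ denote the matrix units. Invariance under diagonal conjugation gives
$$L=L_0\oplus\bigoplus_{g\ne h}V_{gh}E_{gh},$$
where $L_0$ consists of diagonal matrices and each $V_{gh}$ is a space of polynomials divisible by $w$. The space $L$ is also closed under commutators with $E_{gh}$ for $g<h$. One such commutator gives each of (4) and (5), and two give (6):
$$V_{gh}\subset V_{gh'}\qquad(h<h',\ g\notin\{h,h'\}), \tag{4}$$
$$V_{gh}\subset V_{g'h}\qquad(g'<g,\ h\notin\{g,g'\}), \tag{5}$$
$$V_{hg}\subset V_{gh}\qquad(g<h). \tag{6}$$

Give the arc $g\to h$ the weight $\sigma_{gh}=\dim V_{gh}$. Call a directed cycle $C$ of length at least two *positive* if all its arcs have positive weight, and let $\sigma(C)$ be its total weight.

**Lemma 3.2 (Cycle bound)** *We have $\dim L_0\le r$. For vertex-disjoint positive cycles $C_1,\dots,C_b$, we have*
$$\sum_i(\sigma(C_i)-1)\le r.$$

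*Proof* Multiplication of a fixed number of polynomials with constant term 1 is finite-to-one. This proves the first assertion. By using block diagonal matrices, it also reduces the second to the following claim: the matrices in $L$ supported on the vertices of a positive cycle $C$ have an image of dimension at least $\sigma(C)-1$.

Write $C$ as $h\to v_s\to\dots\to v_1\to h$, with $h$ its largest vertex. Consider the matrices $N\in L$ whose only possibly nonzero entries are
$$y=N_{hv_s},\qquad u_i=N_{v_iv_{i-1}}\ \ (2\le i\le s),\qquad x_i=N_{v_ih}\ \ (1\le i\le s).$$
Every cycle of this pattern passes through $h$. Expanding the determinant therefore gives
$$\psi(N)=1-yf_s,\qquad f_1=x_1,\quad f_i=x_i-u_if_{i-1}.$$
Let $Z_i$ be the closure of the set of values of $f_i$. It is irreducible, and $\dim Z_1=\sigma_{v_1h}$.

A nonzero polynomial has finitely many factorizations into two factors, up to scalars. So for a nonzero linear space $V$ of polynomials and an irreducible variety $Z\ne\{0\}$ of polynomials, the set $VZ$ of products satisfies
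$$\dim\overline{VZ}\ge\dim V+\dim Z-1. \tag{7}$$

Take $V=V_{v_iv_{i-1}}$. Then $Z_i$ contains $\overline{VZ_{i-1}}$. It also contains $V_{v_ih}$, which contains $V$ by (4). Let $\mu$ be the least order of vanishing at $w=0$ of an element of $V$. Every element of $\overline{VZ_{i-1}}$ is divisible by $w^{\mu+1}$, so this variety is a proper subvariety of $Z_i$. By (7),
$$\dim Z_i\ge\dim Z_{i-1}+\sigma_{v_iv_{i-1}}.$$
Summing over $i$ and applying (7) to $V_{hv_s}Z_s$ proves the claim. ∎

**Proposition 3.3** *If all $\kappa_h=d$, then*
$$m\le d\binom{\ell}{2}+\sum_{i=1}^{r+1}\lceil i/d\rceil-1.$$

*Proof* Put $\eta(x)=\sum_{i\ge1}\max(x-id,0)$. For positive integers $x$ we have $\eta(x)=\sum_{i=1}^x(\lceil i/d\rceil-1)$. For $J\subset\{1,\dots,\ell\}$, define
$$e(J)=\sum_{g<h\text{ in }J}(\sigma_{gh}+\sigma_{hg}-d).$$
Since $\dim L_0\le r$, it suffices to prove $e(\{1,\dots,\ell\})\le\eta(r+1)$.

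Form an undirected graph in which $g<h$ are adjacent when $\sigma_{hg}>0$. By (4) and (5), if $g<h$ are adjacent then the whole interval $[g,h]$ is a clique. Thus the components and the maximal cliques are intervals, and consecutive vertices of a component are adjacent.

Let $J$ be a component whose largest clique has $q+1\ge2$ vertices. We construct increasing intervals $J'\subset J$, each with a positive Hamiltonian cycle $C$ such that
$$e(J')\le q\,\sigma(C)-d\binom{q+1}{2}. \tag{8}$$

Start with a largest clique. All its arcs have positive weight, by (6). A uniformly random Hamiltonian cycle of the clique contains each arc with probability $1/q$, so some such cycle satisfies (8).

Suppose that $v=\max J'+1$ belongs to $J$. Replace the arc $g\to v-1$ of $C$ by $g\to v\to v-1$. By (4), $\sigma_{gv}\ge\sigma_{g,v-1}$, so the cycle stays positive and gains weight at least $\sigma_{v,v-1}$. Meanwhile $e(J')$ increases by at most $\sum_{h\in J'}\sigma_{vh}$. The smaller neighbors of $v$ form a clique with $v$, so this sum has at most $q$ nonzero terms. Each is at most $\sigma_{v,v-1}$ by (4). Hence (8) persists.

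If $v=\min J'-1$ belongs to $J$, replace the arc $v+1\to g$ by $v+1\to v\to g$. By (5), the cycle stays positive and gains at least $\sigma_{v+1,v}$, while $e(J')$ gains at most $q\sigma_{v+1,v}$. Again (8) persists.

We end with a positive cycle $C_J$ on $J$ such that
$$e(J)\le\sum_{i=1}^q(\sigma(C_J)-id)\le\eta(\sigma(C_J)).$$
Pairs in different components contribute at most zero to $e$. The function $x\mapsto\eta(x+1)$ is convex and nondecreasing on $[0,\infty)$ and vanishes at $0$, so it is superadditive. Summing over the components with at least two vertices and using Lemma 3.2, we obtain
$$e(\{1,\dots,\ell\})\le\eta\Big(1+\sum_J(\sigma(C_J)-1)\Big)\le\eta(r+1).\qquad∎$$

### 3.2 Results for state-space perturbations

Lemma 2.1 uses the complex field. To treat both fields we pass to state space.

Let $A$ be an operator on a finite-dimensional $\mathbb F$-space $V$. Write $\chi(A)$ for its characteristic polynomial and $\rho(A)$ for its spectral radius. A subspace $U$ *generates* the smallest $A$-invariant subspace containing it. That subspace does not change if $A$ is replaced by $A+X$ with $X\in\operatorname{Hom}(V,U)$.

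We use two standard facts from linear control.

- If a line $U$ generates $V$, then $X\mapsto\chi(A+X)$ is an affine bijection from $\operatorname{Hom}(V,U)$ onto the monic polynomials of degree $\dim V$.
- If $U$ generates $V$, there is a *chain basis* $u_1,Au_1,\dots,u_2,Au_2,\dots$ with all $u_i\in U$, in which $A$ is block upper triangular with companion diagonal blocks. To obtain it, extend each chain as far as linear independence allows, and then start another.

**Lemma 3.4** *Suppose that $U$ generates $V$ under $A$.*

*(a) If $\rho(A)\le1$, there are arbitrarily small $X\in\operatorname{Hom}(V,U)$ with $\rho(A+X)<1$.*

*(b) Let $L\subset\operatorname{Hom}(V,U)$ be a linear subspace and let $p\in\overline{\chi(A+L)}$. There exist an operator $A'$, a subspace $U'$ generating $V$ under $A'$, and a subspace $L'\subset\operatorname{Hom}(V,U')$, such that*
$$\dim U'=\dim U,\quad\dim L'=\dim L,\quad\chi(A')=p,\quad\chi(A'+L')\subset\overline{\chi(A+L)}.$$

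*Proof* For (a), use a chain basis. Let $X$ map the span of the $i$th chain into $\mathbb Fu_i$, and choose it to multiply the eigenvalues of each diagonal block by $1-\varepsilon$.

For (b), take $A_\nu\in A+L$ with $\chi(A_\nu)\to p$, and express $A_\nu$, $U$ and $L$ in a chain basis for $A_\nu$. The companion blocks are bounded, because their eigenvalues are. Along a subsequence they have fixed sizes and converge. By rescaling each chain, we make the off-diagonal blocks tend to zero. Let $A'$ be the limit matrix.

Along a further subsequence, the coordinate representations of $U$ and $L$ converge in their Grassmannians to $U'$ and $L'$. The space $U'$ contains the first basis vector of each block, so it generates. Every member of $A'+L'$ is a limit of matrices similar to members of $A+L$. ∎

**Lemma 3.5 (Constant spectrum)** *Suppose that $U$ generates $V$ and $\dim U=s\ge1$. If $\chi(A+X)$ is constant on a linear subspace $L\subset\operatorname{Hom}(V,U)$, then $\operatorname{codim}L\ge\dim V+\binom s2$.*

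*Proof* By complexifying, we may assume $\mathbb F=\mathbb C$. We use induction on $s$. If $s=1$, then $L=0$.

Let $s\ge2$. Intersect $U$ with an $A$-invariant hyperplane to get a subspace $U'$ of dimension $s-1$, and let $W$ be the subspace generated by $U'$. Write $U=U'\oplus\mathbb Cu$, and use blocks relative to $W$ and a complement of $W$ containing $u$. Define three spaces:

- $L_{12}$, the members of $L$ supported in block $(1,2)$;
- $L_0$, the block diagonal parts of the members of $L$ with $X_{21}=0$;
- $L_{21}$, the $(2,1)$ blocks of the members of $L$.

Their codimensions in the corresponding block spaces of $\operatorname{Hom}(V,U)$ sum to $\operatorname{codim}L$.

On $L_0$ the product $\chi(A_{11}+X_{11})\chi(A_{22}+X_{22})$ is constant. It has finitely many monic divisors, so both factors are constant. By induction, $\operatorname{codim}L_0\ge\dim V+\binom{s-1}2$.

Since $\operatorname{tr}((A+X)^2)$ is constant on $L$, we have $\operatorname{tr}(XY)=0$ for all $X,Y\in L$. Thus $L_{12}$ and $L_{21}$ are orthogonal under the pairing $\operatorname{tr}(X_{12}Y_{21})$, which has rank $s-1$ on the block spaces. Their codimensions therefore sum to at least $s-1$. ∎

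The last lemma is proved in the Appendix.

**Lemma 3.6 (Coupling)** *Let $A_1$ on $V_1$ have all eigenvalues on the unit circle, and let $A_2$ on $V_2$ have all eigenvalues strictly inside it. Let $U_i\subset V_i$, $\mathcal X\subset\operatorname{Hom}(V_2,U_1)$ and $\mathcal Y\subset\operatorname{Hom}(V_1,U_2)$ be subspaces with*
$$\operatorname{codim}\mathcal X+\operatorname{codim}\mathcal Y<\dim U_1\,\dim U_2. \tag{9}$$
*Then for some $X\in\mathcal X$ and $Y\in\mathcal Y$, the matrix $\begin{bmatrix}A_1&X\\Y&A_2\end{bmatrix}$ has spectral radius 1 and more than $\dim V_1$ eigenvalues on the unit circle.*

## 4 Sharp Bounds for the Root Radius

All our extremal examples rest on one observation. The sum of the roots of $\det P$ is minus the sum of the coefficients of $z^{\kappa_h-1}$ in $P_{hh}$, so prescribing it costs one constraint. Suppose that $z^j$ divides every determinant in a family and that the roots always sum to $n-j$. Then $\rho\ge1$ on $\mathcal C$, with equality only for $z^j(z-1)^{n-j}$.

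If this polynomial equals $\det P_*$ for a feasible $P_*$, it follows that $\iota(\mathcal A)=j$. Adding constraints satisfied by $P_*$ does not change this. It therefore suffices to construct examples at the threshold.

**Theorem 4.1 (Equal degrees, complex coefficients)** *Let $\mathbb F=\mathbb C$, let all $\kappa_h=d$, and let $1\le j\le n-1$ and $0\le k\le\ell n$. A family with $k$ constraints and $\iota(\mathcal A)\ge j$ exists if and only if $k\ge k_{\rm eq}(j)$.*

*Proof* If $\iota(\mathcal A)\ge j$, then Lemma 2.1 gives $r+1\le n-j$. Since
$$\ell n=d\binom\ell2+\sum_{i=1}^n\lceil i/d\rceil,$$
Proposition 3.3 gives $k=\ell n-m\ge k_{\rm eq}(j)$.

Conversely, write $j=bd+c$ with $0\le c<d$. Put $j_h=d$ for $h\le b$, $j_{b+1}=c$, and $j_h=0$ otherwise. Require $z^{j_h}\mid P_{gh}$ for all $g\ge h$. This imposes
$$\sum_h(\ell-h+1)j_h=k_{\rm eq}(j)-1$$
constraints. The first $b$ columns vanish below the diagonal, and $z^j\mid\det P$. Add the independent constraint that the roots sum to $n-j$, and take $P_*=\operatorname{diag}(z^{j_h}(z-1)^{d-j_h})$. ∎

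For few constraints, the factor $\ell$ also holds with unequal degrees.

**Theorem 4.2 (Few constraints, complex coefficients)** *Let $\mathbb F=\mathbb C$, fix any column degrees, and let $1\le k\le\ell\kappa_1$. The maximum of $\iota(\mathcal A)$ over families with $k$ constraints is $\lfloor(k-1)/\ell\rfloor$.*

*Proof* Put $j=\lceil k/\ell\rceil\le\kappa_1$. By Lemma 2.1, the upper bound follows from $r\ge n-j$. Take $L$ from Lemma 3.1. If $\dim L_0\ge n-j$, Lemma 3.2 gives this inequality. Otherwise $\ell\ge2$ and
$$\sum_{g\ne h}(\kappa_h-\sigma_{gh})\le k-j-1<(\ell-1)j.$$
By averaging, the deficits $\kappa_h-\sigma_{gh}$ along some Hamiltonian cycle sum to at most $j-1<\kappa_1$. This cycle is positive and has weight at least $n-j+1$, so Lemma 3.2 again gives $r\ge n-j$.

For equality, require the first column to be divisible by $z^{j-1}$ and the roots to sum to $n-j+1$. This uses $\ell(j-1)+1\le k$ constraints, and a feasible diagonal matrix has determinant $z^{j-1}(z-1)^{n-j+1}$. ∎

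**Theorem 4.3 (Arbitrary degrees, real or complex coefficients)** *Let $1\le j\le n-1$ and $0\le k\le\ell n$. Over either field and for any column degrees, a family with $k$ constraints and $\iota(\mathcal A)\ge j$ satisfies $k\ge k_{\rm all}(j)$. For $\kappa=(1,\dots,1,n-\ell+1)$, such a family exists whenever $k\ge k_{\rm all}(j)$.*

*Proof* Give $V=\mathbb F^n$ a basis $e_{h,i}$, $1\le i\le\kappa_h$. Let $A_0e_{h,i}=e_{h,i+1}$, with $e_{h,\kappa_h+1}=0$. Then $U=\operatorname{span}\{e_{h,1}\}$ has dimension $\ell$ and generates $V$. With $N$ as in Section 3.1, associate to $P$ the map $X\in\operatorname{Hom}(V,U)$ for which the $e_{g,1}$-coordinate of $Xe_{h,i}$ is minus the coefficient of $w^i$ in $N_{gh}$. This is an affine bijection, and
$$\chi(A_0+X)=z^n\det(I+N(1/z))=\det P.$$
So the family becomes $A+L$, with $L$ of codimension $k$ in $H=\operatorname{Hom}(V,U)$.

Since $k_{\rm all}$ is increasing, we may assume $j=\iota(\mathcal A)$. Put $a=n-j$. By Lemma 3.4(b), we may assume that $\chi(A)$ is an optimal polynomial with $j$ inactive roots. Its root radius is positive, and we scale it to 1. Then:

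(∗) No polynomial in $\overline{\chi(A+L)}$ has root radius less than 1, or has root radius 1 and more than $a$ active roots.

Split $A=A_1\oplus A_2$ on $V=V_1\oplus V_2$ into its active and inactive parts, with projections $\pi_1,\pi_2$. Put
$$U_1=U\cap V_1,\qquad U_2=\pi_2U,\qquad t=\dim U_1,\qquad s=\dim U_2=\ell-t.$$
The space $U_2$ generates $V_2\ne0$, so $t\le\min(\ell-1,a)$. Let $W\subset V_1$ be generated by $U_1$. Filter $H$ by $H_0=0$,
$$H_1=\{X:XV_1=0,\ XV\subset U_1\},\quad H_2=\{X:XV_1=0\},\quad H_3=\{X:XW\subset U_1\},$$
and $H_4=H$. Restriction and projection identify the four successive quotients with
$$\operatorname{Hom}(V_2,U_1),\quad\operatorname{Hom}(V_2,U_2),\quad\mathcal G=\{G\in\operatorname{Hom}(V_1,U):GW\subset U_1\},\quad\operatorname{Hom}(W,U_2).$$
Let $L_i$ be the image of $L\cap H_i$ in $H_i/H_{i-1}$, and let $k_i$ be its codimension. Then $k=k_1+k_2+k_3+k_4$.

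*Step 1: $k_2\ge j+\binom s2$.* For $X\in L_2$, the polynomial $\chi(A_1)\chi(A_2+X)$ belongs to $\chi(A+L)$. If the second factor were nonconstant on $L_2$, its root radius would be unbounded, and so would take the value 1. This contradicts (∗). Hence Lemma 3.5 applies.

*Step 2: $k_3\ge1$.* Suppose that $L_3=\mathcal G$. The space $U_1$ generates $W$, and the image of $\pi_1U$ generates $V_1/W$. Apply Lemma 3.4(a) to both, and lift the second perturbation to a map from a complement of $W$ in $V_1$ into $U$. This gives arbitrarily small $G\in\mathcal G$ with $\rho(A_1+\pi_1G)<1$.

The spectra of $A_1$ and $A_2$ are disjoint. So for small $G$, the Sylvester equation
$$S(A_1+\pi_1G)-A_2S=\pi_2G$$
has a unique solution $S:V_1\to V_2$, and $S\to0$ as $G\to0$. On the invariant subspace $W$ the equation is homogeneous, so $SW=0$.

It follows that $X\mapsto X(I+S)|_{V_1}$ maps $L\cap H_3$ into $\mathcal G$. This map is onto for $S=0$, so it has a uniformly bounded right inverse for small $S$. Choose $X\in L\cap H_3$ mapping to $G$, with $X\to0$ as $G\to0$. On $V_1$ we then have
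$$(A+X)(I+S)=(I+S)(A_1+\pi_1G).$$
Thus $\chi(A_1+\pi_1G)$ divides $\chi(A+X)$, and the cofactor tends to $\chi(A_2)$. Hence $\rho(A+X)<1$ for small $G$, contradicting (∗).

*Step 3: $k_1+k_4\ge st$.* Otherwise, apply Lemma 3.6 to $A_1|_W$, $A_2$, $L_1$ and $L_4$, obtaining $X$ and $Y$. Lift $Y$ to $\widetilde Y\in L$. Conjugate $A+\varepsilon^{-1}X+\varepsilon\widetilde Y$ by $\operatorname{diag}(\varepsilon I,I)$ and let $\varepsilon\to0$. The limit is
$$\begin{bmatrix}A_1&X\\\widetilde Y_{21}&A_2\end{bmatrix}.$$
It leaves $W\oplus V_2$ invariant and acts there as the matrix of Lemma 3.6. On the quotient it acts as $A_1$ does on $V_1/W$. So it has spectral radius 1 and more than $a$ active eigenvalues, contradicting (∗).

Adding the three bounds gives
$$k\ge j+1+\binom s2+st=j+1+\binom\ell2-\binom t2\ge k_{\rm all}(j).$$

For the example, let $\kappa=(1,\dots,1,n-\ell+1)$, $a=n-j$ and $t=\min(\ell-1,a)$. Impose:

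- $P_{gh}=0$ whenever $g>h$ and $g>t$, which costs $\binom\ell2-\binom t2$ constraints;
- $P_{gg}=z$ for $t<g<\ell$, and $z^{\kappa_\ell-a+t}\mid P_{\ell\ell}$, which together cost $j$ constraints;
- that the roots sum to $a$, which costs one more.

Then $z^j\mid\det P$. The diagonal matrix with $P_{gg}=z-1$ for $g\le t$, $P_{gg}=z$ for $t<g<\ell$, and $P_{\ell\ell}=z^{\kappa_\ell-a+t}(z-1)^{a-t}$ serves as $P_*$. ∎

The root abscissa $\alpha(p)$, the largest real part of a root, was left for future work in [7]. The bounds transfer to it, provided that roots are allowed to escape to infinity.

**Corollary 4.4 (Root abscissa)** *Fix $\mathbb F$, $\kappa$ and $k$, and suppose that every family with these data has $\iota<j$. Let $\mathcal A$ be such a family, with $\alpha_*=\inf_{\mathcal A}\alpha(\det P)$ finite. There is a minimizing sequence whose roots converge on the Riemann sphere, such that fewer than $j$ of the limits are finite with real part less than $\alpha_*$. The thresholds of Theorems 4.1–4.3 are sharp for this conclusion too.*

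*Proof* For $R>0$, the matrices $P(z-R)$, $P\in\mathcal A$, form a family with the same data. Write its optimal root radius as $R+\beta_R$. We have $|\lambda+R|-R\ge\operatorname{Re}\lambda$, and the difference tends to zero locally uniformly as $R\to\infty$. Hence $\beta_R\to\alpha_*$.

Choose $P_R\in\mathcal A$ whose roots are within $1/R$ of a multiset in the disk $|\lambda+R|\le R+\beta_R$ that has fewer than $j$ interior points. This is a minimizing sequence as $R\to\infty$. Pass to a subsequence along which the roots converge. Every finite limit of boundary points has real part $\alpha_*$.

In the extremal examples with $\iota=j$, we have $\alpha_*=1$, and $j$ roots remain at zero. ∎

## 5 Consequences for Feedback Control

Let $(A,B)$ be a controllable pair with $n$ states and $B$ of full column rank $\ell$. By Brunovský's normal form [4], there is an affine bijection from gains $K$ to the matrices (1) such that $\chi(A+BK)=\det P$. The $\kappa_h$ are the controllability indices. Thus $k$ independent affine constraints on $K$, such as prescribed entries, define a family with $k$ constraints.

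By Theorem 4.3, over either field some optimal limiting spectrum has at most $\max(k-\ell,0)$ inactive poles. Over $\mathbb C$, Theorem 4.2 improves this to $\lfloor(k-1)/\ell\rfloor$ for $1\le k\le\ell\kappa_1$, and this is sharp for every individual pair $(A,B)$. Table 1 compares the thresholds.

| $j$ | 1 | 2 | 3 | 4 | 6 | 8 | 11 |
|---|---|---|---|---|---|---|---|
| One input | 2 | 3 | 4 | 5 | 7 | 9 | 12 |
| Indices $(1,1,10)$, either field | 4 | 5 | 6 | 7 | 9 | 11 | 15 |
| Indices $(4,4,4)$, complex | 4 | 7 | 10 | 13 | 17 | 21 | 24 |

**Table 1** Least number of constraints that can force $j$ inactive poles when $n=12$.

Taking $B=I$ gives arbitrary affine families of $n\times n$ matrices. Let $1\le a\le n-1$. By Theorem 4.3, over either field, every such family of dimension $m$ has an optimal limiting spectrum with at least $a+1$ active eigenvalues if and only if
$$m\ge\binom n2+\binom{a+1}2.$$
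For $n=2$ and $a=1$ this reads $m\ge2$. The one-parameter counterexample in [7] therefore has the largest possible dimension.

## 6 Concluding Remarks

Three questions remain open. First, for real monic matrix polynomials, the least number of constraints forcing $j$ inactive roots lies between $k_{\rm all}(j)$ and $k_{\rm eq}(j)$, since our examples are real. These bounds agree when $j=1$, $d=1$ or $\ell=1$. We do not know whether $k_{\rm eq}(j)$ is always the answer.

Second, we have not determined the threshold for general prescribed unequal degrees when $k>\ell\kappa_1$. Over $\mathbb C$, Lemma 3.2 still applies in that range.

Third, our upper bounds concern limits of feasible determinants. If the infimum is attained but the set of determinants is not closed, we have not shown that the same activity occurs at a feasible matrix polynomial.

## Appendix

### A.1 Proof of Lemma 3.6

*Reduction to irreducible blocks.* We use induction on $\dim V_1+\dim V_2$. Suppose that $V'$ is a proper nonzero invariant subspace of $V_1$. Keeping $V_2$ and $U_2$, form two smaller instances:

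- on $V'$, use $U_1\cap V'$, the members of $\mathcal X$ with range in $V'$, and the restrictions of $\mathcal Y$;
- on $V_1/V'$, use the images of $U_1$ and $\mathcal X$, and the members of $\mathcal Y$ that vanish on $V'$.

Both sides of (9) are additive over these instances, so one of them satisfies (9). Lift its solution to $\mathcal X\times\mathcal Y$. The resulting matrix leaves $V'\oplus V_2$ invariant in the first case and $V'$ invariant in the second. Its additional eigenvalues are the omitted eigenvalues of $A_1$, so the conclusion holds. The same reduction applies to an invariant subspace of $V_2$, where the omitted eigenvalues lie inside the circle.

We may therefore assume that both $A_i$ are irreducible. Then $n_i=\dim V_i$ is 1 or 2, and $n_i=2$ only if $\mathbb F=\mathbb R$ and $A_i$ has nonreal eigenvalues. Put $\nu=n_1+n_2$ and $q_i=\chi(A_i)$. With $t=\dim U_1\ge1$ and $s=\dim U_2\ge1$, inequality (9) reads
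$$\dim\mathcal X+\dim\mathcal Y>n_1n_2-(n_1-t)(n_2-s). \tag{10}$$

*An affine family of characteristic polynomials.* If $X$ or $Y$ has rank at most one, the coupled matrix has characteristic polynomial $q_1q_2-\beta(X,Y)$, where
$$\beta(X,Y)=\operatorname{tr}\big(\operatorname{adj}(zI-A_1)\,X\operatorname{adj}(zI-A_2)\,Y\big).$$
We claim that all of $q_1q_2+\mathcal E$ is attained, for some linear space $\mathcal E$ of polynomials of degree at most $\nu-2$ with $\dim\mathcal E=\min(\nu-1,2)$. The argument for this claim is symmetric in the two blocks.

By irreducibility, for $u\ne0$ the entries of $\operatorname{adj}(zI-A_i)u$ form a basis of the polynomials of degree less than $n_i$. The same holds for row vectors. So if $X$ has rank one, $\beta(X,\cdot)$ maps $\operatorname{Hom}(V_1,V_2)$ onto the polynomials of degree at most $\nu-2$, and its kernel contains no matrix of rank one.

If $\nu\le3$, then (10) shows that one of $\mathcal X,\mathcal Y$ has the full dimension $n_1n_2$ and the other is nonzero. This proves the claim.

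If $\nu=4$ and $s=t=1$, then both spaces are planes of matrices of rank at most one. Take $\mathcal E=\beta(X,\mathcal Y)$ for any nonzero $X\in\mathcal X$.

In the remaining cases $\nu=4$ and $\dim\mathcal X+\dim\mathcal Y\ge5$. After exchanging roles and passing to subspaces, the dimensions are $(3,2)$ or $(4,1)$. The map
$$\Phi(X)=A_2\operatorname{adj}(X)-\operatorname{adj}(X)A_1$$
is a linear bijection on $2\times2$ matrices, because the spectra of $A_1$ and $A_2$ are disjoint. Let $X$ have rank one and put $Z=\operatorname{adj}X$. Then $XZ=ZX=0$ and $\Phi(X)=Z(zI-A_1)-(zI-A_2)Z$, which gives $\beta(X,\Phi(X))=0$. Hence $\Phi(X)$ spans the one-dimensional kernel of $\beta(X,\cdot)$.

- In case $(3,2)$, the determinant is indefinite on $\mathcal X$, since it has signature $(2,2)$ on all $2\times2$ matrices. The null vectors of an indefinite quadratic form span the space. So some $X\in\mathcal X$ of rank one has $\Phi(X)\notin\mathcal Y$. Take $\mathcal E=\beta(X,\mathcal Y)$.
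- In case $(4,1)$, let $Y$ span $\mathcal Y$. Choose $u\ne0$ so that the plane $\mathcal X_0=\{uv^T:v\in\mathbb R^2\}$ does not contain $\Phi^{-1}(Y)$. Take $\mathcal E=\beta(\mathcal X_0,Y)$.

*Reaching the circle.* Let $\tau$ be the sum of the roots of $q_1q_2$, so that $|\tau|<\nu$.

If $\nu\le3$, every monic polynomial of degree $\nu$ over $\mathbb F$ with root sum $\tau$ is attained, and one of these has all its roots on the unit circle. Over $\mathbb C$ we have $\nu=2$, and $\tau$ is a sum of two unimodular numbers. Over $\mathbb R$, take $z^2-\tau z+1$ or $(z-\epsilon)(z^2-(\tau-\epsilon)z+1)$, where $\epsilon=\pm1$ and $\epsilon\tau\ge0$.

If $\nu=4$, write $\mathcal E=\ker\varphi$ for a linear functional $\varphi$ on real polynomials of degree at most two. Put
$$g_c=z^2-cz+1,\qquad h_{c,e}=z^2-(\tau-c)z+e.$$
The product $g_ch_{c,e}$ is attained whenever
$$\varphi(g_ch_{c,0}-q_1q_2)+e\,\varphi(g_c)=0. \tag{11}$$
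Let $\Omega$ be the set of real solutions $(c,e)$ with $|c|\le2$ and $\rho(h_{c,e})\le1$. It is compact, and it contains the point corresponding to $(q_1,q_2)$. If $\rho(h_{c,e})=1$ at some point of $\Omega$, then the product has root radius 1 and at least three active roots, as required.

Suppose instead that $\rho(h_{c,e})<1$ throughout $\Omega$. Then $\varphi(g_c)\ne0$ on $\Omega$, since otherwise we could vary $e$ in (11) until $\rho(h_{c,e})=1$. So (11) locally determines $e$ as a continuous function of $c$. The projection of $\Omega$ to $[-2,2]$ is then open, closed and nonempty, and hence is the whole interval. But one of $c=\pm2$ satisfies $|\tau-c|\ge2$, which forces $\rho(h_{c,e})\ge1$. This is a contradiction. ∎
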